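\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks,hypertexnames=false]{hyperref}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\arcsinh}{arcsinh}
\newcommand{\HH}{\mathbb H}
\newcommand{\RR}{\mathbb R}
\newcommand{\calF}{\mathcal F}
\newcommand{\calA}{\mathcal A}
\newcommand{\calO}{\mathcal O}
\newcommand{\xref}{x_{\mathrm{ref}}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\eps}{\epsilon}
\newcommand{\insight}[2]{\begin{center}\fbox{\begin{minipage}{0.93\linewidth}\textbf{#1.} #2\end{minipage}}\end{center}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{A short proof of the tight lower bound for Lipschitz\\
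geodesically convex optimization on hyperbolic space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that an $M$-Lipschitz geodesically convex (g-convex) function on a high-dimensional hyperbolic space has a minimizer in a known ball of radius $r$. \citet{C26} and \citet{Wu26} showed that deterministic first-order algorithms need $\Omega(\zeta_r/\eps^2)$ queries to reach accuracy $\eps Mr$, where $\zeta_r=r/\tanh r$. We give a short elementary proof of this tight bound, with the constants and the dimension of Criscitiello's theorem.

The hard function is an explicit maximum in the upper half-space model. Its pieces combine the distance to a \emph{decoy} minimizer with a \emph{signed ramp}. A piece need not be g-convex, but a single inequality shows that it is g-convex wherever it attains the maximum. At each query, all pieces that would reveal later directions are strictly inactive. The classical Euclidean adversary then applies directly to unrestricted algorithms. No subgradient has to be computed or selected, so the bound holds for every local oracle.
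\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}
Let $\HH^d$ be the hyperbolic space of dimension $d$ and curvature $-1$. This paper is about the number of first-order queries needed to solve
\begin{equation}\tag{P}\label{eq:P}
\min_{x\in\HH^d} f(x)
\end{equation}
approximately, when $f$ is Lipschitz and geodesically convex (g-convex), that is, convex along each geodesic. In Euclidean space, the answer follows from a brief argument with a maximum of affine functions \citep{NY83,Nesterov04}. In hyperbolic space, the answer was found in 2026 by two considerably more involved constructions. Our purpose is to show that an argument close to the Euclidean one is enough.

\subsection{Problem class, oracles, and algorithms}\label{subsec:problem}
Fix a reference point $\xref\in\HH^d$ and numbers $r,M>0$. The class $\calF_{r,M}^d$ consists of the g-convex, $M$-Lipschitz functions $f:\HH^d\to\RR$ that attain their global minimum $f^*$ in the closed ball $B(\xref,r)$. For $f$ in this class, the task is to
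\begin{equation}\tag{Lip}\label{eq:Lip}
\text{find $x$ with }f(x)-f^*\le\eps Mr.
\end{equation}

A tangent vector $g$ at $x$ is a \emph{subgradient} of $f$ if $f(y)\ge f(x)+\inner{g}{\log_x y}_x$ for all $y$. A \emph{first-order oracle} $\calO_f$ maps each point $x$ to the value $f(x)$ and one subgradient at $x$. A \emph{deterministic first-order algorithm} chooses queries $x_0,x_1,\ldots$ anywhere in $\HH^d$. Each query is an arbitrary function of the earlier answers and of the known data $d,r,M,\eps,\xref$.

Following \citet{NY83} and \citet{GN15}, we call a family of oracles $(\calO_f)_{f\in\calF_{r,M}^d}$ \emph{local} if
\begin{equation}\tag{locality}\label{eq:local}
\calO_f(x)=\calO_{f'}(x)\quad\text{whenever $f=f'$ on a neighborhood of $x$.}
\end{equation}
One example is the family that always returns the subgradient of least norm. Indeed, the subgradients of a finite g-convex function at $x$ form a nonempty closed convex set \citep[Section~3.4]{Udriste94}. This set depends only on the values near $x$, because convexity along the geodesics through $x$ extends the subgradient inequality from a neighborhood to the whole space.

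\subsection{Previous proofs and the main result}\label{subsec:main}
\citet{ZS16} showed that the Riemannian subgradient method solves \eqref{eq:Lip} with $O(\zeta_r/\eps^2)$ queries in every dimension, where
\begin{equation}\tag{curvature factor}
\zeta_r=\frac{r}{\tanh r}.
\end{equation}
The first lower bounds that grow with $\zeta_r$ concerned smooth strongly g-convex functions, with noisy oracles \citep{HM21} and then with exact ones \citep{CB22}. \citet{CB23} conjectured that the rate $\zeta_r/\eps^2$ is optimal for \eqref{eq:Lip}. They proved this for algorithms whose queries stay in the geodesic span of past information and in certain halfspaces.

Two independent papers settled the conjecture. \citet{C26} adds to the distance to a hidden minimizer a maximum of distances to reflected halfspaces. Their normals are tuned so that a convex combination of active gradients cancels the hidden components of the subgradient. This handles geodesic-span algorithms, and a g-convex lifting together with a simulation argument handles the others. \citet{Wu26} extend the distance function from a growing convex hull by infimal convolution, and prove that the supporting normals used in earlier answers survive every later enlargement. Their constants and dimension are better than those below.

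We give a new proof of Theorem~1.1 of \citet{C26}, which is the following statement without its last sentence.

\begin{theorem}[Tight lower bound]\label{thm:main}
Let $r,M>0$ and $0<\eps\le2^{-9}$, and put
\[
T=\left\lfloor 2^{-16}\,\frac{\zeta_r}{\eps^2}\right\rfloor,\qquad d=2T.
\]
Given any deterministic first-order algorithm $\calA$ on $\HH^d$, there are a function $f\in\calF_{r,M}^d$ and a first-order oracle $\calO_f$ on which the queries of $\calA$ obey
\[
f(x_k)-f^*\ge2\eps Mr\qquad(0\le k<T).
\]
The minimizer of $f$ is unique and lies on $\partial B(\xref,r)$. Moreover, $f^*=0$, and $\calA$ may be told this value beforehand. The oracle can be taken from any local family prescribed in advance.
\end{theorem}

Both earlier proofs design the returned subgradient along with the function. (Remark~1.2 of \citet{C26} outlines a further smoothing step that would make the subgradients unique.) Here the statement about local oracles needs no extra argument.

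\subsection{Construction and geometric ideas}\label{subsec:ideas}
\paragraph{The Euclidean template.}
The classical hard function is a maximum of pieces built from orthonormal directions $v_0,v_1,\ldots$. At a point orthogonal to $v_k,v_{k+1},\ldots$, piece $k$ exceeds all later pieces, so the answer says nothing about $v_{k+1},v_{k+2},\ldots$. The adversary keeps the unused directions orthogonal to the queries. We use this template in the upper half-space model, with horizontal directions $v_k$.

\paragraph{Decoys.}
The earlier tight constructions are built on the function $\dist(\cdot,x^*)$. Its gradient gives away the minimizer $x^*$, and much of their work goes into cancelling that information. We arrange instead that this function is not seen. Piece $k$ measures the distance to a \emph{decoy} $y_k$, a guess for $x^*$ that uses only $v_0,\ldots,v_k$. At query $x_k$, the points $y_k,y_{k+1},\ldots,x^*$ are all equally far away, so a small offset makes piece $k$ exceed the later ones.

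\paragraph{Signed ramps.}
A decoy is usually far from $x^*$, yet its piece must be nonpositive at $x^*$. We therefore add a correction that takes both signs, modeled on the signed distance to a hyperplane. Such a \emph{signed ramp} is g-convex on its positive side, but in general not on its negative side. We include in the maximum one further piece, centered at the true minimizer and g-convex everywhere, which covers all the negative sides (Lemma~\ref{lem:domination}).

\insight{Convexity is needed only where a piece is active}{Where its ramp is positive, a decoy piece is g-convex. Everywhere else it lies strictly below the piece centered at $x^*$. Hence the maximum is g-convex.}

\paragraph{Where the curvature factor comes from.}
The unknown horizontal part of $x^*$ has Euclidean length $s_k$, which shrinks by a factor $1-\Theta(\eps^2)$ per query. The hyperbolic distance from $x_k$ to $x^*$ is at least $\arcsinh s_k$. For large $r$, we have $s_0\approx e^{r/2}$, so $s_k$ must shrink by a factor $e^{\Omega(r)}$ before a query can come within distance $r/4$ of $x^*$. This takes $\Omega(r/\eps^2)$ queries.

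\paragraph{Relation to earlier constructions.}
Adding ramps to a distance function, and giving $x^*$ geometrically decaying coordinates, are ideas of \citet[Appendix~A]{CB23}, developed further by \citet{C26}, from whom we take the word ``ramp''. Decreasing offsets that make later pieces inactive are classical, and were used on $\HH^d$ by \citet[Section~4]{CB23}. The choice of directions orthogonal to the queries is also classical; see \citet{NY83} and \citet{CDHS20}. What is new here is the combination of decoys with signed ramps, and the domination inequality that makes their maximum g-convex. No result of the earlier hyperbolic papers is used in the proof.

\paragraph{Organization.}
Section~\ref{sec:background} records two elementary lemmas on the upper half-space. Section~\ref{sec:construction} defines the hard function and proves its two properties. Section~\ref{sec:bound} chooses the directions and proves Theorem~\ref{thm:main}.

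\section{Geometric background}\label{sec:background}
From now on, $\inner{\cdot}{\cdot}$ and $\norm{\cdot}$ are Euclidean, and $[t]_+=\max\{t,0\}$. The function $\arcsinh$ is odd and increasing. It is concave on $[0,\infty)$, so for $s,t\ge0$ and $0\le\lambda\le1$,
\begin{equation}\tag{concavity}\label{eq:concavity}
\lambda\arcsinh t\le\arcsinh(\lambda t),\qquad
\arcsinh(s+t)\le\arcsinh s+\arcsinh t.
\end{equation}

\subsection{The upper half-space model}
We identify $\HH^d$ with $\{(u,h):u\in\RR^{d-1},\ h>0\}$, with the metric $(\norm{du}^2+dh^2)/h^2$; see \citet[Section~4.6]{Ratcliffe19}. Distances are given by
\begin{equation}\tag{distance}\label{eq:distance}
\cosh\dist\bigl((u,h),(u',h')\bigr)=\frac{\norm{u-u'}^2+h^2+h'^2}{2hh'}.
\end{equation}
In particular, two points at the same height $h$ are at distance $2\arcsinh\frac{\norm{u-u'}}{2h}$. Up to shifting or reversing $t$, the unit-speed geodesics are the vertical lines and the semicircles
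\begin{equation}\tag{geodesics}\label{eq:geodesics}
t\mapsto(b,e^t),\qquad
t\mapsto\Bigl(b+\rho\tanh(t)\,w,\ \frac{\rho}{\cosh t}\Bigr),
\end{equation}
where $b,w\in\RR^{d-1}$, $\norm w=1$ and $\rho>0$. For each $y\in\HH^d$, the function $\dist(\cdot,y)$ is $1$-Lipschitz and g-convex \citep[Proposition~II.2.2]{BH99}.

\begin{lemma}[Distances to points at height one]\label{lem:distances}
For $x=(u,h)\in\HH^d$ and $z,z'\in\RR^{d-1}$,
\begin{align}
\dist(x,(z,1))&\ge\arcsinh\norm{u-z},\tag{separation}\label{eq:separation}\\
\dist(x,(z,1))-\dist(x,(z',1))&\le2\arcsinh\frac{\norm{z-z'}}{2h}.\tag{translation}\label{eq:translation}
\end{align}
\end{lemma}
\begin{proof}
By \eqref{eq:distance} and the arithmetic--geometric mean inequality, $\cosh\dist(x,(z,1))\ge\sqrt{1+\norm{u-z}^2}$, which is the first claim. Horizontal translations are isometries, so $\dist(x,(z,1))=\dist(x',(z',1))$ for $x'=(u+z'-z,h)$. By the triangle inequality, the left side of the second claim is at most $\dist(x,x')$, which is its right side.
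\end{proof}

\subsection{Signed ramps}
For $p:\RR^{d-1}\to\RR$, define
\begin{equation}\tag{signed ramp}
R_p(u,h)=\arcsinh\frac{p(u)}{2h}.
\end{equation}
If $p$ is affine with gradient of norm $2$, then $R_p$ is the signed distance to the vertical hyperplane $\{p=0\}$. The usual calculation for that case gives the following lemma.

\begin{lemma}[Convexity on the positive side]\label{lem:ramp}
Let $p$ be a maximum of finitely many affine functions whose gradients have norm at most $2$. Then $R_p$ is $1$-Lipschitz and $[R_p]_+$ is g-convex.
\end{lemma}
\begin{proof}
The map $p\mapsto R_p$ commutes with maxima, and both conclusions are preserved under maxima. So we may assume that $p$ is affine. Along a geodesic in \eqref{eq:geodesics}, the quantity $q=p(u)/(2h)$ has the form
\[
q(t)=A\cosh t+B\sinh t,
\]
with $B=-A$ on a vertical line and $B=\inner{\nabla p}{w}/2$ on a semicircle. In both cases, $q''=q$ and $q'^2-q^2=B^2-A^2\le1$. Hence $\psi=\arcsinh q$ satisfies
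\[
|\psi'|=\frac{|q'|}{\sqrt{1+q^2}}\le1,\qquad
\psi''=\frac{q\,(1+q^2-q'^2)}{(1+q^2)^{3/2}}.
\]
Thus $\psi$ is $1$-Lipschitz, and $\psi''\ge0$ on the set $\{\psi>0\}=\{A+B\tanh t>0\}$. This set is empty, a half-line, or $\RR$. At a finite endpoint, $[\psi]_+$ takes its minimum value $0$, so its slope can only jump upward there. Therefore $[\psi]_+$ is convex.
\end{proof}

\section{Decoys and the hard function}\label{sec:construction}
Let $r,\eps,T$ and $d=2T$ be as in Theorem~\ref{thm:main}; note that $T\ge4$ because $\zeta_r\ge1$. We use coordinates in which $\xref=(0,1)$.

\subsection{The hard function}
Set $\mu=10\eps$ and $\eta=128\eps$; both are at most $1/4$. Define
\begin{equation}\tag{scales}
s_k=2\sinh(r/2)\,(1-\eta^2)^{k/2},\qquad a_k=\eta s_k.
\end{equation}
The $a_k$ are positive and strictly decreasing, and $s_k^2=a_k^2+s_{k+1}^2$.

A \emph{frame} is an orthonormal tuple $V=(v_0,\ldots,v_{T-1})$ in $\RR^{d-1}$. Given a frame, define the decoys $y_k$ by
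\begin{equation}\tag{decoys}
z_k=\sum_{i<k}a_iv_i+s_kv_k,\qquad y_k=(z_k,1)\qquad(0\le k<T).
\end{equation}
The last of them will be the minimizer: put $z^*=z_{T-1}$ and $x^*=y_{T-1}$. Telescoping $s_i^2=a_i^2+s_{i+1}^2$ shows that, for $k\le j<T$,
\begin{equation}\tag{tails}\label{eq:tails}
z_j-\sum_{i<k}a_iv_i\ \text{ has norm $s_k$ and is a nonnegative combination of }v_k,\ldots,v_j.
\end{equation}
Taking $k=0$ gives $\norm{z^*}=2\sinh(r/2)$. Also, $z_k-z^*$ is the difference of two vectors of norm $s_k$ with nonnegative inner product. Consequently,
\begin{equation}\label{eq:decoy-distances}
\dist(\xref,x^*)=r,\qquad\norm{z_k-z^*}\le\sqrt2\,s_k.
\end{equation}

Next, define functions on $\RR^{d-1}$ by
\[
P(u)=\max_{0\le j<T}\,[a_j-\inner{v_j}{u}]_+,\qquad
p_k(u)=P(u)+\frac{a_k}{2}-\inner{v_k}{u}\qquad(0\le k<T).
\]
Lemma~\ref{lem:ramp} applies to each of them. The hard function is
\begin{equation}\tag{hard fct}\label{eq:hard}
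f_V=\max\{\phi_0,\ldots,\phi_{T-1},\phi_*\},\qquad
\begin{aligned}
\phi_k&=\mu\dist(\cdot,y_k)+R_{p_k},\\
\phi_*&=\mu\dist(\cdot,x^*)+R_P.
\end{aligned}
\end{equation}

\subsection{Domination and geodesic convexity}
\begin{lemma}[Domination]\label{lem:domination}
Let $x=(u,h)\in\HH^d$ and $0\le k<T$. If $p_k(u)\le0$, then $\phi_k(x)<\phi_*(x)$.
\end{lemma}
\begin{proof}
Put $\Delta=P(u)-p_k(u)=\inner{v_k}{u}-a_k/2$. Since $p_k(u)\le0$,
\[
\Delta\ge P(u)\ge a_k-\inner{v_k}{u}=\frac{a_k}{2}-\Delta.
\]
Hence $\Delta\ge a_k/4=32\eps s_k$. On the other hand, \eqref{eq:decoy-distances} gives $2\mu\norm{z_k-z^*}\le20\sqrt2\,\eps s_k<\Delta$. By \eqref{eq:translation} and \eqref{eq:concavity},
\begin{align*}
\mu\dist(x,y_k)-\mu\dist(x,x^*)
&\le2\mu\arcsinh\frac{\norm{z_k-z^*}}{2h}
\le\arcsinh\frac{2\mu\norm{z_k-z^*}}{2h}\\
&<\arcsinh\frac{P(u)-p_k(u)}{2h}
\le R_P(x)-R_{p_k}(x).
\end{align*}
The last step uses that $P(u)$ and $-p_k(u)$ are both nonnegative.
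\end{proof}

\begin{proposition}[Convexity and the minimizer]\label{prop:convex}
For every frame $V$, the function $f_V$ is g-convex and $(1+\mu)$-Lipschitz. Moreover, $f_V\ge\mu\dist(\cdot,x^*)$ and $f_V(x^*)=0$.
\end{proposition}
\begin{proof}
Every piece is $(1+\mu)$-Lipschitz by Lemma~\ref{lem:ramp}, and hence so is $f_V$.

Fix $x=(u,h)$ and let $K=\{k:p_k(u)>0\}$. By Lemma~\ref{lem:domination} and continuity, there is a ball around $x$ on which $\phi_k<\phi_*$ for $k\notin K$ and $R_{p_k}>0$ for $k\in K$. On this ball, $f_V$ is the maximum of $\phi_*$ and the $\phi_k$ with $k\in K$. All their ramps are nonnegative there, so these pieces are g-convex on the ball by Lemma~\ref{lem:ramp}. Thus $f_V$ is locally convex along every geodesic, and therefore g-convex.

Since $P\ge0$, we have $f_V\ge\phi_*\ge\mu\dist(\cdot,x^*)$. Finally, $\inner{v_k}{z^*}\ge a_k$ for every $k$. Hence $P(z^*)=0$ and $p_k(z^*)<0$, and Lemma~\ref{lem:domination} gives $f_V(x^*)=\phi_*(x^*)=0$.
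\end{proof}

\subsection{Hiding the later directions}
\begin{lemma}[Hiding]\label{lem:hiding}
Let $0\le k<T$, and let $V,V'$ be frames with $v_j=v'_j$ for $j\le k$. Suppose that $u$ is orthogonal to $v_j$ and $v'_j$ for all $j\ge k$. Then, for every $h>0$, the functions $f_V$ and $f_{V'}$ agree on a neighborhood of $x=(u,h)$.
\end{lemma}
\begin{proof}
Consider the frame $V$. For $j\ge k$, the $j$th term in the maximum defining $P(u)$ equals $a_j$. These numbers strictly decrease, so near $u$ the terms with $j>k$ can be dropped from $P$.

For $j\ge k$, \eqref{eq:tails} gives $\norm{u-z_j}^2=\norm{u-\sum_{i<k}a_iv_i}^2+s_k^2$. By \eqref{eq:distance}, the points $y_k,\ldots,y_{T-1}=x^*$ are therefore equidistant from $x$. Also $p_j(u)=P(u)+a_j/2$ for $j\ge k$. It follows that
\[
\phi_k(x)>\phi_{k+1}(x)>\cdots>\phi_{T-1}(x)>\phi_*(x).
\]
Near $x$, then, $f_V=\max\{\phi_0,\ldots,\phi_k\}$, with $P$ replaced by the maximum of its terms of index at most $k$. This expression involves only $v_0,\ldots,v_k$. The same reasoning gives the same expression for $f_{V'}$.
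\end{proof}

\section{The lower bound}\label{sec:bound}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix the algorithm $\calA$ and a local family of oracles, for instance the least-norm one. The first query $x_0$ does not depend on the function. Since the isometries of $\HH^d$ act transitively on unit tangent vectors, we may choose the coordinates so that $\xref=(0,1)$ and $x_0=(0,h_0)$ for some $h_0>0$.

For a frame $V$, let $F_V=\frac45Mf_V$. By Proposition~\ref{prop:convex}, \eqref{eq:decoy-distances} and $\mu\le1/4$, this function belongs to $\calF_{r,M}^d$, and its only minimizer is $x^*\in\partial B(\xref,r)$. Its minimum is $0$ for every $V$, so the argument below is unchanged if $\calA$ is told that value.

\medskip\noindent\textbf{Choosing the frame.}
We show by induction on $k=0,\ldots,T-1$ that there is a frame $V$ for which the queries $x_i=(u_i,h_i)$ of $\calA$ on $F_V$ satisfy
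\begin{equation}\tag*{$(\mathrm{IH})_k$}
\inner{v_j}{u_i}=0\qquad\text{whenever $i\le k$ and $i\le j<T$.}
\end{equation}
For $k=0$, any frame will do, because $u_0=0$.

Let $1\le k<T$, let $V$ satisfy $(\mathrm{IH})_{k-1}$, and let $x_0,\ldots,x_k$ be the first queries on $F_V$. The orthogonal complement of $v_0,\ldots,v_{k-1},u_1,\ldots,u_k$ in $\RR^{2T-1}$ has dimension at least $2T-1-2k\ge T-k$. Form a frame $V'$ by replacing $v_k,\ldots,v_{T-1}$ with orthonormal vectors from this complement. For each $i<k$, Lemma~\ref{lem:hiding}, applied with index $i$, shows that $F_V=F_{V'}$ near $x_i$. By \eqref{eq:local}, the answers at $x_0,\ldots,x_{k-1}$ are the same for the two functions. Since $\calA$ is deterministic, its first queries on $F_{V'}$ are again $x_0,\ldots,x_k$. Thus $V'$ satisfies $(\mathrm{IH})_k$.

\medskip\noindent\textbf{Bounding the gap.}
Take a frame $V$ satisfying $(\mathrm{IH})_{T-1}$, and let $f=F_V$. For every $k<T$, the vector $u_k$ is orthogonal to $v_{T-1}$, so $\norm{u_k-z^*}\ge\inner{v_{T-1}}{z^*}=s_{T-1}$. Our parameters satisfy $T\eta^2\le\zeta_r/4$, and $\zeta_r=r+2r/(e^{2r}-1)\le r+1$. Using $1-t\ge e^{-2t}$ for $0\le t\le1/2$, we get
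\[
s_{T-1}\ge2\sinh(r/2)\,e^{-T\eta^2}
\ge4\sinh(r/4)\cosh(r/4)\,e^{-(r+1)/4}
\ge2e^{-1/4}\sinh(r/4)\ge\sinh(r/4).
\]
Now \eqref{eq:separation} gives $\dist(x_k,x^*)\ge r/4$, and Proposition~\ref{prop:convex} yields
\[
f(x_k)-f^*\ge\frac45M\cdot10\eps\cdot\frac r4=2\eps Mr\qquad(0\le k<T).\qedhere
\]
\end{proof}

\section{Perspectives}
The inequalities in the proof of Lemma~\ref{lem:hiding} are strict, so they persist when a query is only approximately orthogonal to the later directions. This makes \eqref{eq:hard}, with a random frame, a natural candidate for the lower bound against randomized algorithms anticipated by \citet[Section~6]{C26}. The same section asks about smooth objectives and about fixed dimension. We do not treat these three questions here. The last is beyond the present construction, which spends a new direction on every query.

\end{document}
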